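# Testing Whether a Transferable Reward Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer guarantees in Inverse Reinforcement Learning (IRL) assume that the expert optimizes the same reward under all dynamics. We show that this assumption can be checked with too few demonstrations to learn the reward, provided the learner chooses where and when each demonstration starts. With $d$ linear features, the cost of testing grows as $\sqrt d$, whereas that of learning grows as $d$. With tabular rewards, the cost is independent of the numbers of states and of dynamics. At accuracy $\varepsilon$, it is $\tilde O(\varepsilon^{-2})$ for deterministic dynamics, such as mazes, and $\exp(\tilde\Theta(\varepsilon^{-1/2}))$ for stochastic ones. The exponential lower bound already holds with two dynamics, two actions and horizon two.

## 1 Introduction

A reward is worth recovering because it predicts behavior in environments where the expert was never observed. Demonstrations under several dynamics can determine a reward well enough for this purpose (Cao et al., 2021; Schlaginhaufen and Kamgarpour, 2024). Villin et al. (2026) show how to select these dynamics actively, and bound the number of demonstrations after which the learned reward transfers across a given family.

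These guarantees presuppose that one reward explains the expert throughout the family. The analysis of misspecified experts by Villin et al. keeps this premise. Yet a driver may value speed on a dry road and comfort on a wet one. Each environment may then be fitted perfectly by its own reward while no reward fits them all.

One could check the premise by learning a reward and validating it, but this spends the whole budget before revealing whether there was anything to learn. We therefore ask:

> *How many demonstrations does it take to decide whether a transferable reward exists?*

**Contributions.**

1. We pose this question as a testing problem for the suboptimality criterion of Villin et al. The learner selects the dynamics, the starting state and the deadline of each demonstration (Section 2).
2. For arbitrary features, we give a tester whose cost grows as $\sqrt d$ (Theorem 3.3).
3. For tabular rewards, we remove all dependence on the number of states. The expert's reaction to a later deadline must be the gradient of a bounded potential, and random walks can check this (Theorems 3.5 and 3.6).
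4. We prove nearly matching lower bounds, which separate deterministic from stochastic dynamics (Theorem 4.1). The main ingredient is a version of the Forrelation problem in which every layer of the fast Fourier transform stays bounded.

For a fixed horizon, action set and reward scale, the bounds are as follows. None depends on the number of dynamics.

| Rewards | Dynamics | Sufficient | Necessary |
|---|---|---|---|
| $d$ features | any | $O(\sqrt d/\varepsilon+\varepsilon^{-2})$ | $\tilde\Omega(\sqrt d/\varepsilon)$ |
| tabular | deterministic | $\tilde O(\varepsilon^{-2})$ | $\tilde\Omega(\varepsilon^{-2})$ for offline testers |
| tabular | stochastic | $\exp(O(\varepsilon^{-1/2}))$ | $\exp(\tilde\Omega(\varepsilon^{-1/2}))$ |

Learning, by comparison, costs $\Omega(d/\varepsilon)$ in the worst case, since at horizon one it includes estimating the biases of $d$ coins.

## 2 Problem formulation

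**Notations.** The letters $c,C$ denote positive absolute constants that may change between lines. The largest absolute entry of a matrix $X$ is $\|X\|_{\max}$.

**Regularized MDPs.** Fix finite sets $\mathcal S,\mathcal A$ and a horizon $H$. Dynamics are pairs $P=(\nu_1,T_P)$ of an initial distribution and a transition kernel. We set the inverse temperature $\eta$ to one. For general $\eta$, replace $B$ and $\varepsilon$ below by $\eta B$ and $\eta\varepsilon$. The entropy-regularized optimal policy $\pi_P(r)$ is defined at every $(h,s)$ by

$$\log\pi_h(a\mid s)=r(s,a)+T_PV_{h+1}(s,a)-V_h(s),\qquad V_{H+1}=0,\tag{1}$$

where $V_h(s)$ normalizes the policy.

**Setting.** The learner knows a finite family $\mathcal P$, a distribution $w$ on it, and features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, which define rewards $r_\theta=\langle\theta,\phi\rangle$. Rewards are *tabular* if $\phi$ is the one-hot encoding of $(s,a)$, as in the experiments of Villin et al.

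Under each $P$, the expert follows an unknown Markov policy $\pi^{\mathrm E}_P$. A query $(P,h,s)$ returns one demonstration under $P$, started in state $s$ at step $h$. Choosing $h$ amounts to choosing a deadline.

Some control over the start is necessary for bounds independent of $|\mathcal S|$. Take $H=1$, a uniform initial state, and two experts with rewards $r$ and $\pm r$, where $r$ has independent random signs. The two cases cannot be told apart until a state repeats.

**Objective.** Writing $\mathbb P^\pi_P$ for the trajectory law, let

$$\operatorname{SubOpt}(r,P)=\operatorname{KL}\big(\mathbb P_P^{\pi_P(r)}\,\big\|\,\mathbb P_P^{\pi^{\mathrm E}_P}\big),\qquad \Delta=\inf_{\theta\in\mathbb R^d}\mathbb E_{P\sim w}\operatorname{SubOpt}(r_\theta,P).$$

If the expert is optimal for some reward $r_P$, then $\operatorname{SubOpt}(r,P)$ is the regularized value that $\pi_P(r)$ loses under $r_P$. This is the criterion of Villin et al.

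Fix $B\ge1$ and $\varepsilon\in(0,1]$. The expert is *consistent* if some $r_\theta$ with $\|r_\theta\|_\infty\le B$ satisfies $\pi^{\mathrm E}_P=\pi_P(r_\theta)$ for all $P$. The expert is *$\varepsilon$-far* if $\Delta\ge\varepsilon$.

A *tester* with budget $n$ makes at most $n$ queries. It accepts consistent experts and rejects $\varepsilon$-far ones, each with probability at least $2/3$. It is *offline* if it draws in advance a list of at most $n$ triples and queries only these.

We average over $P$ because a test for the worst case would have to find a single deviating dynamics. That version is covered by taking $w$ uniform and accuracy $\varepsilon/|\mathcal P|$.

**Structural assumption.** The learner knows $p>0$ such that all expert action probabilities are at least $p$. We write $\Lambda=\log(e/p)$. If each $\pi^{\mathrm E}_P$ is optimal for its own reward bounded by $B$, then $p=e^{-2HB}/|\mathcal A|$ is valid.

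We also fix distributions $\rho_P$ on $\mathcal S\times\mathcal A$ and a constant $\kappa$ such that every policy's occupancy under $P$, at every step, is at most $\kappa\rho_P$. This is a coverability condition (Xie et al., 2023). The time-averaged occupancy of the uniform policy always gives $\kappa\le H|\mathcal A|^H$. Planar grid mazes of any size admit $\kappa\le|\mathcal A|(2H+1)^2$.

## 3 Testing without learning

We first turn consistency into linear constraints on the expert's log-probabilities. We then measure how badly these constraints are violated, without solving them. Full proofs are in Appendix A.

### 3.1 From demonstrations to linear constraints

Let $\ell_{P,h}(s,a)=\log\pi^{\mathrm E}_{P,h}(a\mid s)$. Let $\lambda$ be the law of $i=(P,h,s,a)$ when $P\sim w$, $(s,a)\sim\rho_P$, and $h$ is independent and uniform. Norms and distances between functions of $i$ are taken in $L^2(\lambda)$.

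**Lemma 3.1.** *Suppose that, for some functions $V$ and $\xi$ with $V_{P,H+1}=0$,*

$$\ell_{P,h}=r_\theta+T_PV_{P,h+1}-V_{P,h}+\xi_{P,h}\quad\text{for all }P,h.\tag{2}$$

*Then $\Delta\le\kappa H^2\|\xi\|^2$.*

To *probe* $i=(P,h,s,a)$, we repeat the query $(P,h,s)$ until its first action is $a$. If this takes $G$ queries, we return $-\sum_{j<G}1/j$. This is the inverse binomial estimator (DeGroot, 1959).

**Lemma 3.2.** *A probe has mean $\ell(i)$, second moment at most $2\Lambda^2$, and expected cost at most $1/p$.*

### 3.2 General features

**Theorem 3.3.** *For any features and dynamics, there is an offline tester with budget*

$$O\Big(\frac{\kappa H^5\Lambda^2\sqrt d}{p\,\varepsilon}+\frac{\kappa^2H^9\Lambda^4}{p\,\varepsilon^2}\Big).$$

*Proof sketch.* Taking advantages under the uniform policy eliminates $V$ from (2). What remains is the distance to a known subspace of dimension at most $d$. We estimate it with a U-statistic, as in Dicker (2014) and Kong and Valiant (2018). ∎

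### 3.3 Tabular rewards

Each equation in (2) links a reward to values at two steps. Since the reward does not depend on time, comparing consecutive deadlines cancels it. Set $\ell_{P,H+1}=-\log|\mathcal A|$ and

$$z(P,h,s,a)=\ell_{P,h}(s,a)-\ell_{P,h+1}(s,a).$$

The *deadline graph* has a node for each triple $(P,h,s)$, and a terminal node for each pair $(s,a)$. Terminal nodes are shared by all dynamics. Each $i=(P,h,s,a)$ is an edge of weight $\lambda(i)$ with tail $(P,h,s)$. Its head is the terminal node $(s,a)$ if $h=H$, and otherwise the random node $(P,h+1,s')$ with $s'\sim T_P(\cdot\mid s,a)$. For a function $f$ on nodes, let

$$\nabla f(i)=\mathbb E f(\operatorname{head}(i))-f(\operatorname{tail}(i)).$$

**Lemma 3.4.** *Let rewards be tabular. If the expert is consistent, then $z=\nabla f$ for some $f$ with $\|f\|_\infty\le B$. If the expert is $\varepsilon$-far, then*

$$\operatorname{dist}(z,\operatorname{im}\nabla)^2\ge\bar\varepsilon:=\varepsilon/(\kappa H^4).$$

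**Deterministic dynamics.** With deterministic transitions, the deadline graph is an ordinary weighted graph. Run the stationary random walk on it for $L$ steps, ignoring orientations. Let $Y$ be the sum of $z$ along the walk, with a minus sign on edges crossed backwards.

For a consistent expert, the sum telescopes and $|Y|\le2B$, however long the walk. For an $\varepsilon$-far expert, we will see that $\mathbb EY^2\ge L\bar\varepsilon$. The walk never needs to close a cycle, which is why the size of the graph plays no role.

> **Algorithm 1: Walk test**
>
> 1. Set $L=\lceil32B^2/\bar\varepsilon\rceil$ and $J=\lceil\log_2(L\Lambda/B)\rceil$.
> 2. For each $j=2,\dots,J$, draw $4^jJ$ independent walks of length $L$.
> 3. For each walk at level $j$, estimate $Y$ to within $2^jB/5$ by probing randomly chosen steps.
> 4. Reject if some estimate at a level $j$ exceeds $\frac34 2^jB$ in absolute value. Otherwise accept.

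**Theorem 3.5.** *For tabular rewards and deterministic transitions, Algorithm 1 yields an offline tester with budget*

$$\tilde O\Big(\frac{B^2\kappa^2H^8}{p\,\varepsilon^2}\Big).$$

*The hidden logarithms involve only $B,\kappa,H,1/p$ and $1/\varepsilon$.*

*Proof sketch.* The part of $z$ orthogonal to gradients sums to a martingale in both time directions, so the gradient part cannot cancel its variance. The levels $j$ handle both rare large violations and frequent small ones. ∎

**Stochastic dynamics.** When heads are random, $z$ constrains only an average of the potential, and sums along walks no longer telescope. A bound independent of $|\mathcal S|$ still holds.

**Theorem 3.6.** *For tabular rewards and arbitrary dynamics, there is an offline tester with budget $p^{-1}\Lambda^4\exp\big(CBH^2\sqrt{\kappa/\varepsilon}\big)$.*

*Proof sketch.* A polynomial in $\nabla\nabla^*$ of degree $O(B/\sqrt{\bar\varepsilon})$ nearly annihilates gradients of bounded functions and preserves the orthogonal complement of all gradients. Signed random walks estimate its quadratic form. ∎

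## 4 Lower bounds

The exponential cost in Theorem 3.6 is unavoidable, and the other two testers are also nearly optimal.

**Theorem 4.1.** *Let $|\mathcal A|=2$, $B=1$, $p=1/4$ and $H\le2$, so that we may take $\kappa\le8$. The following hold even if every $\pi_P^{\mathrm E}$ is promised to be optimal for its own reward $r_{\theta_P}$ bounded by one.*

1. *For $d\ge C$ and $\varepsilon\le c/\log d$, there are $d$ features and two dynamics for which every tester needs $n\ge c\sqrt{d/\log d}\,/\varepsilon$.*
2. *For $\varepsilon\le c$, there are deterministic dynamics with tabular rewards for which every offline tester needs $n\ge c\,\varepsilon^{-2}\log^{-3/2}(1/\varepsilon)$.*
3. *For $\varepsilon\le c$, there are two stochastic dynamics with tabular rewards for which every tester needs*
$$n\ge\exp\Big(\frac{c}{\sqrt{\varepsilon\log(1/\varepsilon)}}\Big).$$

*Proof sketch.* For item 3, a choice between two lotteries expresses a sparse linear equation in the rewards. We use such choices to encode the $k$ layers of a fast Hadamard transform. The expert reveals the input and the output, and is consistent only if the output has the correct sign. A wrong sign costs about $1/k^2$ in suboptimality, but detecting it takes $2^{\Omega(k)}$ queries. ∎

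The difficulty is that all intermediate layers are rewards and must be bounded. The standard Gaussian construction has entries of size $\sqrt k$, and rescaling it gives only $\exp(c\varepsilon^{-1/3})$. Lemma B.3 reduces the entries to $O(\sqrt{\log k})$ while keeping the problem hard for adaptive testers. Full proofs are in Appendix B.

## 5 Related Work

**Transferable rewards.** Cao et al. (2021) study identification from several environments and from finite-horizon policies. Schlaginhaufen and Kamgarpour (2024), Hao et al. (2026) and Villin et al. (2026) give transfer guarantees under a shared reward. Schlaginhaufen and Kamgarpour (2026) allow misspecification under a single dynamics, but bound the error relative to the best reward in the class. Querying the expert at chosen states goes back to Lopes et al. (2009). We know of no earlier test for a shared reward whose cost is sublinear in $d$.

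**Specification tests.** Classical overidentification tests first estimate the parameter (Hansen, 1982). Seshadri and Ugander (2019) and Makur and Singh (2024) test static logit models, with sample sizes that grow with the model. Separating comparison data into gradient and cyclic parts is the idea of HodgeRank (Jiang et al., 2011). The martingale argument behind Theorem 3.5 is classical for reversible chains (Kipnis and Varadhan, 1986), and the allocation across levels is Levin's (see Goldreich, 2017).

**Sublinear linear algebra.** Andoni et al. (2019) show that diagonally dominant systems can be solved locally while general positive semidefinite ones cannot. Evaluating sparse matrix polynomials at a cost exponential in the degree appears in Gharibian and Le Gall (2022). Montanaro and Shao (2024) prove corresponding lower bounds by encoding Forrelation (Aaronson and Ambainis, 2015) in a sparse matrix. We use a similar layered encoding. In our setting, the matrix is known to the tester and the solution must be bounded entrywise, which requires Lemma B.3.

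## 6 Conclusion

The existence of a transferable reward can be tested without learning one. For tabular rewards, the cost does not grow with the size of the environments. Its dependence on the accuracy is polynomial for deterministic transitions and exponential for stochastic ones.

**Limitations and future work.** Our testers control the starting state and deadline, which is more than selecting dynamics. We have not optimized the dependence on $H$, and $1/p$ and $\kappa$ can be exponential in it. Acceptance is guaranteed only for exactly consistent experts, so estimating $\Delta$ is a natural next step. Finally, we do not know whether adaptive testers can beat $\varepsilon^{-2}$ for deterministic dynamics.

# Appendix

## A Proofs of Section 3

### A.1 Supporting lemmas

**Proof of Lemma 3.1.** Fix $P$. By (2), the expert satisfies (1) for the time-dependent reward $r_\theta+\xi_P$. Let $\mu$ and $\mu'$ be the trajectory laws of the expert and of $\pi_P(r_\theta)$. Write $\xi(\tau)=\sum_h\xi_{P,h}(s_h,a_h)$.

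The terms involving values in (1) and (2) telescope in expectation, to a quantity that is the same under $\mu$ and $\mu'$. Hence

$$\mathcal J:=\sum_\tau(\mu-\mu')\log(\mu/\mu')=\sum_\tau(\mu-\mu')\,\xi(\tau).$$

Since $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$, Cauchy–Schwarz gives

$$\mathcal J^2\le\frac{\mathcal J}2\sum_\tau(\mu+\mu')\,\xi(\tau)^2.$$

Under any policy, $\mathbb E\,\xi(\tau)^2\le\kappa H\sum_h\mathbb E_{\rho_P}\xi_{P,h}^2$. The same bound therefore holds for $\mathcal J\ge\operatorname{SubOpt}(r_\theta,P)$. Averaging over $P$ concludes. ∎

**Proof of Lemma 3.2.** Let $x=1-e^{\ell(i)}$ and $X=\sum_{j<G}1/j$. Since $\Pr(G>j)=x^j$, we have $\mathbb EX=\sum_jx^j/j=-\ell(i)$ and

$$\mathbb EX^2=\sum_{j\ge1}x^j\Big(\frac2j\sum_{l<j}\frac1l+\frac1{j^2}\Big)=\ell(i)^2+\sum_{j\ge1}\frac{x^j}{j^2}\le2\Lambda^2.$$

Finally, $\mathbb EG=e^{-\ell(i)}\le1/p$. ∎

Each procedure below draws its probe locations in advance and errs with probability at most $1/4$. We stop it after $12/p$ times as many queries as it has probes. By Markov's inequality, this gives an offline tester with error at most $1/3$.

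**Proof of Lemma 3.4.** *Step 1 (consistent experts).* Let $r$ be the shared reward and $V_{P,h}$ its optimal values. Define

$$f(s,a)=r(s,a),\qquad f(P,h,s)=V_{P,h}(s)-V_{P,h+1}(s)-\log|\mathcal A|.$$

Subtracting (1) at consecutive steps gives $z=\nabla f$ for $h<H$. Equation (1) itself gives it for $h=H$.

We have $|f(P,H,s)|\le B$ because $V_{P,H}(s)=\log\sum_ae^{r(s,a)}$. The soft Bellman operator is monotone, commutes with adding constants, and is the same at every step. The bound therefore propagates to all $h$.

*Step 2 (far experts).* Take any $f$ and let $\zeta=z-\nabla f$. Set

$$r(s,a)=f(s,a),\qquad V_{P,h}(s)=\sum_{t=h}^H\big(f(P,t,s)+\log|\mathcal A|\big).$$

Summing $z=\nabla f+\zeta$ over steps $h,\dots,H$ gives (2) with $\xi_{P,h}(s,a)=\sum_{t\ge h}\zeta(P,t,s,a)$. By Cauchy–Schwarz, $\|\xi\|\le H\|\zeta\|$. Lemma 3.1 then yields $\varepsilon\le\kappa H^4\|\zeta\|^2$. ∎

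### A.2 Proof of Theorem 3.3

*Step 1 (eliminating values).* View a function $f$ of $(P,h,s,a)$ as a time-dependent reward. Let $V^f$ be its unregularized value under the uniform policy, and let

$$\mathsf Af=f+T_PV^f_{P,h+1}-V^f_{P,h}$$

be its advantage. The map $\mathsf A$ is linear and annihilates every function $T_PV_{P,h+1}-V_{P,h}$ with $V_{P,H+1}=0$.

Put $y=\mathsf A\ell$ and $\mathcal L=\{\mathsf Ar_\theta:\theta\in\mathbb R^d\}$. For a consistent expert, $y\in\mathcal L$ by (1). For any expert and any $\theta$, equation (2) holds with $\xi=y-\mathsf Ar_\theta$ and $V=-V^{\ell-r_\theta}$. An $\varepsilon$-far expert therefore has $\operatorname{dist}(y,\mathcal L)^2\ge\varepsilon':=\varepsilon/(\kappa H^2)$.

*Step 2 (estimating the distance).* Simulate uniform rollouts from $(h,s,a)$ and from $(h,s)$ in the known dynamics, probe every step, and subtract the two sums. This uses at most $2H$ probes. It gives an unbiased estimate of $y(i)$ with second moment at most $M=8H^2\Lambda^2$.

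Let $(u_b)$ be an orthonormal basis of $\mathcal L$, let $\Pi$ be the projector onto $\mathcal L$, and set $K(i,i')=\sum_bu_b(i)u_b(i')$. Draw $i_1,\dots,i_N\sim\lambda$, with two independent estimates $\hat y_j,\hat y_j'$ of each $y(i_j)$. The statistic

$$\frac1N\sum_j\hat y_j\hat y'_j-\frac1{N(N-1)}\sum_{j\ne l}K(i_j,i_l)\,\hat y_j\hat y_l$$

has mean $\|y\|^2-\|\Pi y\|^2=\operatorname{dist}(y,\mathcal L)^2$. Its first term has variance at most $M^2/N$. Since $\mathbb EK^2\le d$, the variance formula for U-statistics bounds that of the second by

$$\frac{4M\|\Pi y\|^2}{N}+\frac{2M^2\,\mathbb EK^2}{N(N-1)}\le\frac{4M^2}N+\frac{4M^2d}{N^2}.$$

Take $N=\lceil C(M\sqrt d/\varepsilon'+M^2/\varepsilon'^2)\rceil$ and reject above $\varepsilon'/2$. Chebyshev's inequality concludes. ∎

### A.3 Proof of Theorem 3.5

*Step 1 (second moment).* Let $u_0,\dots,u_L$ be the walk. Write $z=\nabla f+z^\perp$ with $z^\perp\perp\operatorname{im}\nabla$. Then $Y=f(u_L)-f(u_0)+Y^\perp$, where $Y^\perp$ is the signed sum of $z^\perp$.

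Orthogonality to gradients of indicator functions says that, from every node, the next signed increment of $z^\perp$ has mean zero. Thus $\mathbb E(Y^\perp)^2=L\|z^\perp\|^2$ and $\mathbb E[Y^\perp f(u_0)]=0$.

Reversing the walk preserves its law and negates $Y^\perp$, so also $\mathbb E[Y^\perp f(u_L)]=0$. Hence $\mathbb EY^2\ge L\|z^\perp\|^2$. By Lemma 3.4, this is at least $32B^2$ for an $\varepsilon$-far expert.

*Step 2 (finding a large sum).* Since $|z|\le\Lambda$, we have $|Y|\le2^JB$, and therefore

$$Y^2\le16B^2+\sum_{j=2}^J4^{j+1}B^2\,\mathbf 1\{|Y|\ge2^jB\}.$$

For an $\varepsilon$-far expert, some level $j$ thus has $\Pr(|Y|\ge2^jB)\ge4^{1-j}/J$. One of its $4^jJ$ walks reaches this value with probability at least $1-e^{-4}$. For a consistent expert, every walk at every level has $|Y|\le2B\le2^jB/2$. Estimates accurate to $2^jB/5$ separate these cases at the threshold $\frac34 2^jB$.

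*Step 3 (cost).* Fix a walk. Pick a uniformly random step, estimate its signed increment with at most two probes, and multiply by $L$. The result is unbiased for $Y$ and has second moment $O(L^2\Lambda^2)$.

The median-of-means estimator with $O(JL^2\Lambda^2/(4^jB^2))$ such samples has the required accuracy, except with probability $4^{-J}/(100J)$. There are at most $2\cdot4^JJ$ walks, so all estimates are accurate with probability at least $0.98$. The total number of probes is

$$O(J^3L^2\Lambda^2/B^2)=O(J^3B^2\Lambda^2/\bar\varepsilon^2).\qquad∎$$

### A.4 Proof of Theorem 3.6

*Step 1 (a signed chain).* Draw $i\sim\lambda$ and an independent uniform sign $\sigma$. Let $u$ be the tail of $i$ if $\sigma=-1$, and a sample of its head otherwise. Equip functions on nodes with the $L^2$ norm of the law of $u$.

The operator $\mathsf D=\nabla/2$ satisfies $\mathsf Df(i)=\mathbb E[\sigma f(u)\mid i]$. It is therefore a contraction, with adjoint $\mathsf D^*z(u)=\mathbb E[\sigma z(i)\mid u]$. Hence $\mathsf M=\mathsf D\mathsf D^*$ has spectrum in $[0,1]$ and kernel $(\operatorname{im}\nabla)^\perp$.

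Starting from $i_0\sim\lambda$, draw $(\sigma_j,u_j)$ given $i_{j-1}$, and then $(i_j,\sigma'_j)$ given $u_j$, from the conditionals of this joint law. Then

$$\langle z,\mathsf M^tz\rangle=\mathbb E\Big[z(i_0)z(i_t)\prod_{j=1}^t\sigma_j\sigma_j'\Big].$$

At most four independent probes give an unbiased estimate of this moment, with second moment $O(\Lambda^4)$.

*Step 2 (a polynomial filter).* Let $k=\lceil4B/\sqrt{\bar\varepsilon}\rceil$, let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and define the polynomial

$$Q(x)=\frac{1-\mathcal T_k(1-2x)}{2k^2x}.$$

Then $Q(0)=1$, and on $[0,1]$ we have $Q\ge0$ and $xQ(x)\le k^{-2}$. By Lemma 3.4, an $\varepsilon$-far expert has $\langle z,Q(\mathsf M)z\rangle\ge\bar\varepsilon$. A consistent expert has $z=2\mathsf Df$ with $\|f\|_\infty\le B$, so

$$\langle z,Q(\mathsf M)z\rangle=4\langle f,\mathsf D^*\mathsf D\,Q(\mathsf D^*\mathsf D)f\rangle\le4B^2/k^2\le\bar\varepsilon/4.$$

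The coefficients of $\mathcal T_k(1-2x)$ alternate in sign, so the absolute coefficients of $Q$ sum to at most $\mathcal T_k(3)\le6^k$. By Chebyshev's inequality, $C\,36^k\Lambda^4/\bar\varepsilon^2$ samples of each moment separate the two cases. This totals $\Lambda^4e^{O(k)}$ probes. ∎

## B Proofs of Section 4

### B.1 Supporting lemmas

In all instances, $\mathcal A=\{+,-\}$ and $w$ is uniform. The expert is uniform except at $m$ triples $(P,1,s)$, called *coins*, where action $+$ has log-odds given by a vector $q\in\mathbb R^m$. Each query reveals at most one coin flip. Drawing $P\sim w$ and $s\sim\nu_1$ gives a uniformly random coin.

Suboptimality is at least the divergence of the first action. By Pinsker's inequality, if $\|q\|_\infty\le1$ and $\Delta<\varepsilon$, then some reward has first-step log-odds $q'$ satisfying

$$\sum_{i=1}^m\min\{1,(q'_i-q_i)^2\}\le C\varepsilon m.\tag{3}$$

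Let $\Phi(q)$ be the acceptance probability of a tester with budget $n$. It is smooth with bounded derivatives. For each item we construct two random instances, one consistent and one $\varepsilon$-far, each valid with probability $1-o(1)$. Their values of $\mathbb E\Phi$ must then differ by at least $1/4$.

The next lemma is a level-two bound for decision trees, proved by the martingale method of Girish et al. (2021).

**Lemma B.1.** *If $X$ is symmetric with zero diagonal, then for every $q$,*

$$\Big|\sum_{i,j}X_{ij}\,\partial_i\partial_j\Phi(q)\Big|\le Cn\|X\|_{\max}\sqrt{\log 2m}.$$

*For offline testers, $m$ may be replaced by $n$.*

*Proof.* Let $i_t$ be the $t$-th coin flipped and $\omega_t\in[-1,1]$ its centered outcome. Put $S_t=\sum_{l\le t}\omega_l\mathbf e_{i_l}$. Differentiating the likelihood gives $\partial_i\partial_j\Phi=\mathbb E[\mathbf 1_{\rm accept}S_{n,i}S_{n,j}]$ for $i\ne j$. The sum is thus at most $\mathbb E|S_n^\top XS_n|$ in absolute value.

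Since the diagonal vanishes, $S_n^\top XS_n=2\sum_t\omega_t(XS_{t-1})_{i_t}$ is a sum of martingale differences. Each coordinate of $XS_t$ is a martingale with increments at most $\|X\|_{\max}$. Azuma's inequality and a union bound give $\mathbb E\|XS_t\|_\infty^2\le Cn\|X\|_{\max}^2\log2m$. Summing over $t$ and taking a square root proves the claim.

For offline testers, condition on the list of triples. ∎

We combine this with Gaussian interpolation, following Bansal and Sinha (2021). If $Z_t\sim\mathcal N(0,\Sigma+tX)$ and $\Psi$ is smooth with bounded derivatives up to order two, then

$$\frac{d}{dt}\mathbb E\Psi(Z_t)=\frac12\sum_{i,j}X_{ij}\,\mathbb E\,\partial_i\partial_j\Psi(Z_t).\tag{4}$$

Let $g,g'$ be independent standard Gaussians in $\mathbb R^N$, and let $g_t=tg+\sqrt{1-t^2}\,g'$. Suppose that only $2N$ coins vary. Let $\alpha,\beta:\mathbb R^N\to\mathbb R^N$ be smooth, with bounded first and second derivatives, and let $\beta$ be odd. Apply (4) to $\Phi(\alpha(g),\beta(g_t))$ for $t\in[-1,1]$, and then apply Lemma B.1 pointwise. This gives

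$$\big|\mathbb E\Phi(\alpha(g),\beta(g))-\mathbb E\Phi(\alpha(g),-\beta(g))\big|\le Cn\sqrt{\log 2N}\,\sup_t\mathbb E\big\|D\alpha(g)D\beta(g_t)^\top\big\|_{\max}.\tag{5}$$

**Lemma B.2.** *Fix at most $e^{N/100}$ subspaces of $\mathbb R^N$, each of dimension at most $3N/4$. With probability $1-o(1)$, the vector $g$ is at distance at least $\sqrt N/4$ from all of them.*

*Proof.* Each distance is $1$-Lipschitz in $g$ and has mean at least $\sqrt{N/4-1}$. Gaussian concentration bounds each failure probability by $e^{-(1-o(1))N/32}$. A union bound concludes. ∎

### B.2 A Fourier transform with bounded layers

Let $N=2^k$ and identify $\mathbb R^N$ with $(\mathbb R^2)^{\otimes k}$. Let $\mathsf G_i$ apply the normalized $2\times2$ Hadamard matrix to factor $i$. Set $\mathsf F_i=\mathsf G_i\cdots\mathsf G_1$ and $\mathsf F_0=\mathrm{Id}$. These matrices are symmetric and orthogonal.

**Lemma B.3.** *Let $k$ be a large multiple of $4$ and $b=4\sqrt{\log k}$. There is a smooth odd map $\psi:\mathbb R^N\to\mathbb R^N$, with bounded first and second derivatives, such that:*

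1. *with probability $1-o(1)$, $\|\psi(g)-g\|_2\le\sqrt N/8$ and $\|\mathsf F_i\psi(g)\|_\infty\le2b$ for all $0\le i\le k$;*
2. *for all $t\in[-1,1]$, $\;\mathbb E\|D\psi(g)D\psi(g_t)^\top\mathsf F_k\|_{\max}\le C\sqrt k\,2^{-k/16}$.*

Projecting a Gaussian onto a large symmetric convex set is a device from discrepancy theory (Rothvoss, 2017). We project over short windows of layers and average the corrections, which is what makes item 2 provable.

*Proof.* *Step 1 (construction).* The *windows* are the sets $I=\{a,\dots,a+k/4-1\}\cap\{0,\dots,k\}$ for $-k/4<a\le k$. There are $5k/4$ of them, and each layer belongs to exactly $k/4$. Let

$$K_I=\{x:\|\mathsf F_ix\|_\infty\le b\text{ for all }i\in I\},$$

and let $\Pi_I$ be the Euclidean projection onto $K_I$. With $g''$ an independent standard Gaussian, define

$$\chi_I(x)=x-\mathbb E\,\Pi_I(x+g''),\qquad\psi(x)=x-\frac4k\sum_I\chi_I(x).$$

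We use three properties of $\chi_I$.

- *Regularity.* By convexity, $x-\chi_I(x)\in K_I$. The map $\mathrm{Id}-\Pi_I$ is the $1$-Lipschitz gradient of $\frac12\operatorname{dist}(\cdot,K_I)^2$. Hence $\mathsf J_I=D\chi_I$ is symmetric with norm at most one. It is also $1$-Lipschitz in operator norm, since $\mathcal N(x,\mathrm{Id})$ and $\mathcal N(x',\mathrm{Id})$ are within $\|x-x'\|_2$ in $L^1$.

- *Symmetry.* Consider the group generated by the coordinate swap and by $\operatorname{diag}(1,-1)$ on each tensor factor. It consists of signed permutations, contains $-\mathrm{Id}$, and is preserved under conjugation by each $\mathsf F_i$. It therefore preserves $K_I$ and commutes with $\chi_I$. In particular, $\psi$ is odd.

- *Blocks.* Write $I=\{i_0,\dots,i_1\}$. Call a tensor factor *early* for $I$ if its index is at most $i_0$, and *late* if its index exceeds $i_1$. A *block* is the subspace obtained by fixing a Hadamard basis vector in every early factor and a standard basis vector in every late one. For $i\in I$, each row of $\mathsf F_i$ lies in one block. So $K_I$ is a product over blocks, and $\chi_I$ acts on each block separately, with the same regularity.

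*Step 2 (the corrections are small).* For a closed set $K$, the transport inequality of Talagrand (1996) gives $\mathbb E\operatorname{dist}(g,K)^2\le2\log(1/\Pr(g\in K))$. By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With Jensen's inequality, these yield

$$\mathbb E\|\chi_I(g)\|_2^2\le\mathbb E\operatorname{dist}(\sqrt2g,K_I)^2\le-kN\log(1-2e^{-b^2/4})\le N/k.$$

Thus $\mathbb E\|\psi(g)-g\|_2\le5\sqrt{N/k}$, and Markov's inequality gives the first claim of item 1.

*Step 3 (the layers are bounded).* By symmetry, every coordinate of every $\mathsf F_i\chi_I(g)$ is a symmetric random variable with variance at most $1/k$. Each is $1$-Lipschitz in $g$. There are $O(k^2N)$ of them, so with probability $1-o(1)$ all are at most $2\sqrt k$ in absolute value.

Suppose that layer $i$ is at distance $j\ge3\log_2k$ from $I$, and let $i'$ be the nearest layer of $I$. A row of $\mathsf F_i$ is $2^{-j/2}$ times a signed sum of $2^j$ rows of $\mathsf F_{i'}$, which lie in distinct blocks. A coordinate of $\mathsf F_i\chi_I(g)$ is therefore a sum of independent symmetric terms, with total variance at most $1/k$.

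On the preceding event, each term is at most $2/k$ in absolute value. Bernstein's inequality shows that the sum of the terms truncated at $2/k$ exceeds $4$ in absolute value with probability at most $2e^{-2k}$. By a union bound, all such coordinates are at most $4$ in absolute value with probability $1-o(1)$.

Now write

$$\psi(g)=\frac4k\sum_{I\ni i}\big(g-\chi_I(g)\big)-\frac4k\sum_{I\not\ni i}\chi_I(g).$$

At most $6\log_2k$ windows in the second sum are closer to $i$ than $3\log_2k$. Hence, for large $k$,

$$\|\mathsf F_i\psi(g)\|_\infty\le b+48\,k^{-1/2}\log_2k+20\le2b.$$

*Step 4 (the two ends are weakly coupled).* Put $\hat{\mathbf e}_y=\mathsf F_k\mathbf e_y$. The $(x,y)$ entry in item 2 is a linear combination, with absolute coefficients summing to at most $36$, of terms

$$X_{xy}=\langle\mathsf J_I(g)\mathbf e_x,\ \mathsf J_{I'}(g_t)\hat{\mathbf e}_y\rangle.$$

In some terms a Jacobian is replaced by the identity. The identity has all the properties used below for any window, so we treat these terms in the same way.

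At least $k/2$ factors are early or late for $I$ and also early or late for $I'$. Among them, some set $R$ of at least $k/8$ factors has a single type for $I$ and a single type for $I'$. Let $\delta=2^{-k/16}$.

Call a subspace *standard* if it fixes standard basis vectors on the factors in $R$, and *Hadamard* if it fixes Hadamard basis vectors there. Unit vectors from a standard and a Hadamard subspace have inner product at most $\delta$ in absolute value. The vector $\mathbf e_x$ lies in a standard subspace and $\hat{\mathbf e}_y$ in a Hadamard one. The matrix $\mathsf J_I$ preserves each standard subspace if $R$ is late for $I$, and each Hadamard subspace if $R$ is early.

There are four cases.

- If $R$ is late for $I$ and early for $I'$, then $|X_{xy}|\le\delta$ directly.
- If $R$ is late for both, move $\mathsf J_{I'}$ to the left of the inner product to get the same bound.
- If $R$ is early for both, move $\mathsf J_I$ to the right to get the same bound.
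- If $R$ is early for $I$ and late for $I'$, we use concentration, as follows.

In the last case, $\mathbf e_x$ has norm at most $\delta$ in each block $\mathcal B$ of $I$. For $\|v\|_2\le1$, blockwise regularity gives

$$|\langle(\mathsf J_I(u)-\mathsf J_I(u'))\mathbf e_x,v\rangle|\le\delta\sum_{\mathcal B}\|(u-u')_{\mathcal B}\|_2\|v_{\mathcal B}\|_2\le\delta\|u-u'\|_2.$$

The same holds for $\mathsf J_{I'}$ and $\hat{\mathbf e}_y$. Thus $X_{xy}$ is $2\delta$-Lipschitz in $(g,g')$.

Up to signs, the symmetry group acts transitively on the pairs $(\mathbf e_x,\hat{\mathbf e}_y)$: swaps translate $x$ and sign changes translate $y$. So $\mathbb EX_{xy}^2$ does not depend on $(x,y)$. Since $X$ has operator norm at most one, $\sum_{x,y}X_{xy}^2\le N$, and hence $\mathbb EX_{xy}^2\le1/N$. Gaussian concentration now gives

$$\mathbb E\max_{x,y}|X_{xy}|\le N^{-1/2}+C\delta\sqrt k.\qquad∎$$

### B.3 Proof of Theorem 4.1

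**Item 1.** Take $N=2^k\in(d/2,d]$, padding with zero features, and $H=1$. The two dynamics start uniformly in the states $(0,x)$ and $(1,x)$, respectively, for $x\in\{0,1\}^k$. Action $+$ has feature $\mathbf e_x$ at $(0,x)$ and $\mathsf F_k\mathbf e_x$ at $(1,x)$. Action $-$ has feature zero.

Let $\tau^2=C_1\varepsilon$ for a large constant $C_1$. The first expert has parameter $\tau g$ and the second $\pm\tau g$. For $\varepsilon\le c/\log d$, all rewards are bounded by one with probability $1-o(1)$. The plus sign is then consistent.

For the minus sign, the log-odds errors $\xi_0,\xi_1$ of any $\theta$ in the two dynamics satisfy $2\tau g=\mathsf F_k\xi_1-\xi_0$. Suppose that $\Delta<\varepsilon$, and split the errors in (3) according to whether they exceed one in absolute value. Then $2\tau g$ lies within $C\sqrt{\varepsilon N}$ of the span of at most $C\varepsilon N$ of the $2N$ features. For large $C_1$, Lemma B.2 excludes this with probability $1-o(1)$.

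Finally, (5) gives $1/4\le Cn\sqrt{\log 2N}\,\tau^2/\sqrt N$, which is the claim.

**Item 2.** *Step 1 (the graph).* We use the mod-2 homology cover of a graph, as in Arzhantseva et al. (2012). Take a connected $3$-regular graph with edge set $E$, a vertex $o$, and large girth $\gamma$.

The vertices of $\Gamma$ are the sets $x\in\mathbb F_2^E$ whose mod-2 boundary is $o+u$ for some vertex $u$. Join such an $x$ to $x+e$, by an edge labeled $e$, for each $e$ incident to $u$. Then $\Gamma$ is $3$-regular, so it has $m$ edges and $2m/3$ vertices for some $m$. Orient its edges arbitrarily.

Two distinct edges with the same label $e$ have endpoints that differ by a nonzero element of the cycle space. These endpoints therefore differ in at least $\gamma-1$ coordinates other than $e$.

*Step 2 (the instances).* Let $H=2$. The states are a start state and the vertices of $\Gamma$, which are absorbing. Each edge defines one dynamics, in which actions $+$ and $-$ lead from the start to its head and tail.

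Set $\tau^2=1/(24\log(1/\varepsilon))$, and define $\delta$ by $2\tau^2\delta=C_1\varepsilon$. In the first instance, the shared reward is a centered Gaussian field on the vertices with covariance $\tau^2(1-\delta)^{|x+x'|}$, where $|\cdot|$ is Hamming weight. This covariance is positive semidefinite, being a restriction of a tensor power. We clip the field to $[-\frac12,\frac12]$.

In the second instance, the log-odds $q_i$ are independent $\mathcal N(0,2\tau^2\delta)$ variables, clipped to $[-1,1]$. The expert for edge $i$ is optimal for the reward equal to $q_i$ at its head and zero elsewhere.

*Step 3 (the second instance is far).* The log-odds of any tabular reward are a gradient on $\Gamma$ plus a constant. They form a subspace of dimension at most $2m/3+1$. With probability $1-o(1)$, at most $\varepsilon m$ coins are clipped.

If $\Delta<\varepsilon$, then (3) places the unclipped vector within $C\sqrt{\varepsilon m}$ of this subspace enlarged by $C\varepsilon m$ coordinate directions. For large $C_1$, Lemma B.2 excludes this with probability $1-o(1)$.

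*Step 4 (indistinguishability).* We may assume $n\le\varepsilon^{-2}$. Each coin is affected by clipping with probability $O(\varepsilon^3)$. For an offline tester, removing the clipping thus changes $\mathbb E\Phi$ by $o(1)$.

Without clipping, both log-odds vectors are Gaussian with variances $2\tau^2\delta$. In the first, edges with distinct labels have covariance at most $\tau^2\delta^2$ in absolute value. For equal labels, the bound is $2\tau^2\delta(1-\delta)^{\gamma-1}$, which is at most $\tau^2\delta^2$ for large $\gamma$. Equation (4) and Lemma B.1 give

$$c\le n\tau^2\delta^2\sqrt{\log2n}\le Cn\,\varepsilon^2\log^{3/2}(1/\varepsilon).$$

**Item 3.** *Step 1 (the dynamics).* Let $k$ be the largest multiple of $4$ with $\varepsilon k^2\log k\le c_1$, for a small constant $c_1$. Let $N=2^k$ and $H=2$. For $x\in\{0,1\}^k$, there are *value states* $(i,x)$ with $0\le i\le k$, and *decision states* $[i,x]$ with $0\le i\le k+1$. There is also a reference state $\circ$.

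For $v=(v_0,\dots,v_k)$ with $v_i\in\mathbb R^N$, define

$$\mathsf Rv=\tfrac14\big(v_0,\ v_1-\mathsf G_1v_0,\ \dots,\ v_k-\mathsf G_kv_{k-1},\ v_k\big).$$

The rows of $\mathsf R$ are indexed by decision states and its columns by value states. Each row has $\ell_1$ norm less than one.

At an *active* decision state, action $+$ moves to value states with probabilities given by the positive part of the row. Action $-$ uses the negative part. In both cases the remaining mass goes to $\circ$. From all other states, both actions lead to $\circ$.

Both dynamics start uniformly over all decision states. The states with $i\le k$ are active only in the first dynamics, and those with $i=k+1$ only in the second.

*Step 2 (the instances).* Let $r$ equal $\mathsf F_i\psi(g)(x)/(2b)$ at $(i,x)$, for both actions, and zero elsewhere. By Lemma B.3, $\|r\|_\infty\le1$ with probability $1-o(1)$. The first expert has reward $r$ and the second $\pm r$, so the plus sign is consistent.

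Inactive coins are fair. Active coins have log-odds

$$q^\pm=\frac1{8b}\big(\psi(g),\,0,\dots,0,\,\pm\mathsf F_k\psi(g)\big).$$

*Step 3 (the minus sign is far).* Take any tabular reward $r'$. Let $v$ be its last-step optimal value on the value states, minus that of $\circ$. At a decision state $s$, its log-odds are $r'(s,+)-r'(s,-)$ when $s$ is inactive, and this quantity plus $\mathsf Rv(s)$ when $s$ is active.

The vector $\xi=\mathsf Rv-q^-$ is thus the difference between the active and inactive errors. If $\Delta<\varepsilon$, then (3) gives, for some $r'$,

$$\sum_s\min\{1,\xi(s)^2\}\le C\varepsilon kN.$$

Since $\mathsf F_i\mathsf G_i=\mathsf F_{i-1}$, telescoping across the layers yields

$$\psi(g)=4b\Big(\mathsf F_k\xi_{k+1}-\sum_{i=0}^k\mathsf F_i\xi_i\Big).$$

For small $c_1$, the entries with $|\xi(s)|\le1$ contribute a vector of norm at most $Cbk\sqrt{\varepsilon N}\le\sqrt N/10$. There are at most $N/k$ other entries.

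Together with $\|\psi(g)-g\|_2\le\sqrt N/8$, this puts $g$ at distance less than $\sqrt N/4$ from the span of at most $N/k$ columns of $\mathsf F_0,\dots,\mathsf F_k$. There are $e^{O(N\log k/k)}$ such spans. Lemma B.2 excludes this with probability $1-o(1)$.

*Step 4 (indistinguishability).* Only $2N$ coins depend on $g$. Apply (5) with $\alpha=\psi/(8b)$ and $\beta=\mathsf F_k\psi/(8b)$. Item 2 of Lemma B.3 gives

$$\tfrac14\le Cnk\,2^{-k/16}.$$

Since $k\ge c/\sqrt{\varepsilon\log(1/\varepsilon)}$, the claim follows. ∎
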